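# Paired Experience Replay: Minimax-Optimal Prioritization for Q-Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritized experience replay decides which Bellman updates a value learner performs. Liu et al. proposed choosing the priorities to minimize policy regret, but their weights depend on the unknown $Q^*$ and carry no bound on the regret attained. We first show that their formula, like a broad family of pointwise priorities, can fail even when $Q^*$ is representable and supplied to the rule. We then give a rule that provably works and needs no oracle. It replays a positive TD error together with the first sufficiently negative TD error on the greedy trajectory that follows it.

With this rule, unmodified linear Q-learning has average regret $O(H^2(R/\sqrt K+\epsilon))$ after $K$ iterations. Here $H$ is the effective horizon, $R$ is the parameter norm, and $\epsilon$ is the approximation error of $Q^*$ alone. The bound needs no Bellman completeness and does not depend on the number of states, actions or features. We prove that no rule based on TD errors and greedy rollouts does better, and that knowing $Q^*$ saves exactly one factor of $H$. A sampled version runs in polynomial time given concentrability and resets, and the upper bounds extend to general online learners.

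## 1 Introduction

Off-policy reinforcement learning (RL) reuses past transitions through experience replay [2], and its behavior depends strongly on how they are weighted. Priorities have been based on temporal-difference (TD) error [3], on-policiness [4] and accuracy of the target [5]. Liu et al. [1] argued that the weights should instead serve the actual objective of RL, the regret of the learned policy. They derived a weight formula involving $|Q-Q^*|$ and approximated it in two algorithms, ReMERN and ReMERT.

This leaves the underlying question open. *Can the choice of replay weights, made without knowing $Q^*$, force the regret to be small, and how small can it be made?* The question is hard because of function approximation. Linear Q-learning can diverge under off-policy weights [6]. Under on-policy weights it can settle on a wrong solution even when $Q^*$ is representable [7, 8].

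We answer the question with a rule that weights transitions in pairs. A positive TD error may come from an underestimated value or from an overestimated target, and the rule cannot tell which. It therefore follows the greedy policy from that transition until it meets a sufficiently negative TD error, and replays both so that their updates have equal size. Either update alone may be harmful. We prove that their sum always moves toward $Q^*$ in expectation. Once a small weight is added for negative TD errors, the progress is at least proportional to the squared regret of the current policy.

For linear Q-learning we obtain the following picture. Section 4 gives the precise model and parameter range for the last two rows.

| Replay rule | Worst-case average regret after $K$ iterations |
|---|---|
| Pointwise priorities, including the formula of [1] with the true $Q^*$ | need not tend to zero |
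| Best rule using TD errors and greedy rollouts | $\Theta\big(H^2(R/\sqrt K+\epsilon)\big)$, attained by paired replay |
| Best rule knowing the whole MDP | $\Theta\big(H(R/\sqrt K+\epsilon)\big)$ |

These rates are for exact Bellman targets, which is also the setting of the theory in [1, 5]. Our upper bound covers estimated targets as well.

## 2 Background

### 2.1 Preliminaries

We consider a Markov decision process (MDP) with a finite set $\mathcal X$ of state-action pairs $x=(s,a)$, transition kernel $T$, reward $r:\mathcal X\to\mathbb R$, discount $\gamma\in(0,1)$ and initial distribution $\rho_0$. Action sets may depend on the state. Let $H=1/(1-\gamma)$.

The value functions $Q^\pi,V^\pi,Q^*,V^*$ are the usual ones, and $\pi^*$ is a deterministic policy greedy for $Q^*$. We write
$$\mathrm{Regret}(\pi)=\mathbb E_{s\sim\rho_0}[V^*(s)-V^\pi(s)].$$

For a function $Q$ on $\mathcal X$, put $V_Q(s)=\max_aQ(s,a)$ and $\mathcal B^*Q(x)=r(x)+\gamma\,\mathbb E_{s'\sim T(\cdot|x)}V_Q(s')$. The **TD error** of $Q$ is
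$$\delta=\mathcal B^*Q-Q,$$
with positive and negative parts $\delta_+,\delta_-\ge0$. Greedy policies break ties by a fixed order on actions.

Let $P^\pi$ be the transition matrix on $\mathcal X$ under $\pi$, and let $G^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t(P^\pi)^t$. This is a stochastic matrix, and we abbreviate $G^*=G^{\pi^*}$. The normalized discounted occupancy of $\pi$ from $\rho_0$ is $d^\pi$. Finally, $\|f\|_\mu^2=\mathbb E_\mu f^2$ and $\langle u,f\rangle=\sum_xu(x)f(x)$.

### 2.2 Related Work

For policy evaluation, the right weights are known to stabilize linear TD learning. Examples are on-policy weights [9], emphatic weights [10] and weights satisfying a matrix inequality [11]. For control, classical convergence results need restrictive conditions on the behavior policy [12]. The closest reweighting result is that of van der Laan and Kallus [13], who prove global convergence of occupancy-weighted soft fitted Q-iteration by annealing the temperature. They need the soft optima along the whole annealing path to be well approximated, a norm interpolation condition, and a margin condition to reach the unregularized optimum. We need to approximate only $Q^*$, but we use rollouts and averaged TD errors, which they do not.

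Standard bounds for fitted value iteration involve the inherent Bellman error of the function class [14]. Realizability and concentrability alone do not suffice for learning from independent offline transitions [15], although a tournament over the class succeeds under stronger coverage [16]. With resets, Mhammedi et al. [17] learn under $Q^*$-realizability and coverability by a computationally inefficient method. Their more efficient method needs pushforward coverability, together with an action gap or realizability for all policies. They also solve exploration, whereas we assume a covering distribution.

Several of our ingredients have precedents:

- The inequality behind Lemma 2 is a multi-step constraint of the Bellman linear program. Bellman inequality constraints are used in approximate linear programming [18], convex Q-learning [19] and optimality tightening [20]. Those methods change the loss. Our stopping time turns a subgradient of such a constraint into a nonnegative combination of ordinary TD updates.
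- A smaller step for negative TD errors appears in hysteretic Q-learning [21].
- Cheng et al. [22] reduce RL to online learning through a saddle-point problem that also learns occupancy measures. Our reduction learns only $Q$.

## 3 Oracle-Free Prioritization via Paired Replay

### 3.1 Revisiting Pointwise Prioritization

Existing criteria score each pair by a few statistics of that pair. Let $\tilde\pi$ be the softmax policy of $Q$, and let $\mu$ be the buffer distribution. Let $\Delta=HG^{\tilde\pi}|\delta|$, a stationary form of the accumulated Bellman error used in [1, 5].

**Definition 1 (Pointwise Rule).** A pointwise rule assigns weights
$$w(x)\propto\psi\Big(\delta(x),\ Q(x),\ \tilde\pi(a|s),\ \tfrac{d^{\tilde\pi}(x)}{\mu(x)},\ \Delta(x),\ |Q-Q^*|(x)\Big),\qquad \mathbb E_\mu w=1.$$
The function $\psi\ge0$ is continuous and nonincreasing in its last argument. It is positive whenever its first argument is nonzero and its third and fourth are positive.

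This family contains uniform replay and the criteria of [3, 4, 5], evaluated at the current iterate. In the same sense it contains the formula of [1],
$$\tfrac{d^{\tilde\pi}}{\mu}\,(2-\tilde\pi)\,e^{-|Q-Q^*|}\,|\delta|.$$

Consider the following deterministic MDP with $\gamma=3/4$ and initial state $s_g$. The buffer $\mu$ is the occupancy of the uniform policy. The single feature is $\phi=Q^*/4$, so $Q_\theta=\theta\phi$ equals $Q^*$ at $\theta=4$.

| State | Number of actions | Reward | Next state | $Q^*$ | Total mass under $\mu$ |
|---|---|---|---|---|---|
| $s_g$ | 1 | $+1$ | $s_g$ | $4$ | $1/33$ |
| $s_g$ | 3 | $+1$ | $s_b$ | $-2$ | $3/33$ |
| $s_g$ | 20 | $-1$ | $s_g$ | $2$ | $20/33$ |
| $s_b$ | 24 | $-1$ | $s_b$ | $-4$ | $9/33$ |

**Proposition 1.** *For every pointwise rule there is $\bar\alpha>0$ with the following property. Start at $\theta_0=0$ and apply the expected update $\theta_{k+1}=\theta_k+\alpha_k\mathbb E_\mu[w_k\delta_k\phi]$ with any steps $\alpha_k\in(0,\bar\alpha)$. Then for all $k\ge1$ we have $\theta_k<0$, and the greedy policy has regret $6$.*

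The proof is in Appendix D. The MDP has no terminal state, so the distance-to-end statistic of ReMERT does not distinguish its pairs either.

One reason the formula of [1] gives no guarantee lies in Step 1 of its derivation. That step bounds $\mathbb E|Q-Q^*|$ above by $-\log\mathbb Ee^{-|Q-Q^*|}$, whereas Jensen's inequality gives the reverse.

### 3.2 Problem Formulation and the Pairing Rule

At iteration $k$ the learner holds $Q_k$, with TD error $\delta_k$ and greedy policy $\pi_k$. A replay rule selects pairs $x^i$, obtains estimates $\tilde\delta^i$ of their TD errors, and assigns weights $w^i\ge0$. The weighted Bellman loss is
$$\tfrac12\sum_iw^i\big(Q(x^i)-y^i\big)^2,\qquad y^i=Q_k(x^i)+\tilde\delta^i,$$
with the targets $y^i$ frozen. Its negative gradient at $Q_k$ is the **replay signal**
$$u_k=\sum_iw^i\tilde\delta^i\,\mathbf 1_{x^i}.$$

With $Q_\theta=\theta^\top\phi$ and $\|\phi(x)\|_2\le1$, one gradient step is ordinary Q-learning:
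$$\theta_{k+1}=\theta_k+\alpha\sum_iw^i\tilde\delta^i\phi(x^i).\tag{1}$$
Compared with the problem posed in [1], we take one gradient step instead of an exact minimization, and we evaluate the greedy policy. We leave weights unnormalized, since normalizing only moves a scalar into the step size.

Our rule takes a constant $C\ge1$ and two start distributions $\mu^+,\mu^-$, which may depend on $Q_k$.

> **Paired replay (one iteration).** Let $\kappa=1/(4CH^2)$.
>
> 1. Draw $x_0\sim\mu^+$ and let $p=\tilde\delta(x_0)_+$. If $p>0$, replay $x_0$ with weight $1$.
> 2. If $p>0$, follow the greedy policy from $x_0$, giving up with probability $1-\gamma$ before each step. Stop at the first pair $y$ with $\tilde\delta(y)\le-p/(2H)$. If one is reached, replay it with weight $p/|\tilde\delta(y)|$.
> 3. Draw $z\sim\mu^-$ and let $q=\tilde\delta(z)_-$. If $q>0$, replay $z$ with weight $\kappa$.

The rule replays at most three pairs, with weights at most $2H$, and never looks at the features. Its signal is
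$$u=p\,\mathbf 1_{x_0}-p\,\mathbf 1_y-\kappa q\,\mathbf 1_z,\tag{2}$$
where the middle term is absent if no $y$ is reached.

The start distributions must detect the TD errors that affect the regret.

**Definition 2 (Adequate Starts).** Let $Q$ have TD error $\delta$ and greedy policy $\pi$. The pair $(\mu^+,\mu^-)$ is *$C$-adequate* for $Q$ if
$$\max\big\{\|G^*\delta_+\|_{\mu^-},\ \mathbb E_{d^{\pi^*}}\delta_+\big\}\le\sqrt C\,\|\delta_+\|_{\mu^+},\qquad \mathbb E_{d^\pi}\delta_-\le\|\delta_-\|_{\mu^-}.$$

Sections 3.3 and 3.4 give two adequate choices that do not use $Q^*$ or $\pi^*$. Our first theorem says that paired replay provides the corrective feedback sought in [5], at every $Q$.

**Theorem 1 (Informal).** *With exact TD errors and $C$-adequate starts, every function $Q$ with greedy policy $\pi$ satisfies*
$$\mathbb E\langle u,Q^*-Q\rangle\ \ge\ \frac1{20}\max\Big\{\frac{\mathrm{Regret}(\pi)^2}{CH^4},\ \mathbb E\|u\|_1^2\Big\}.$$

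No function class appears in this statement. The left side is what an online learner controls, so the theorem converts an optimization guarantee into a bound on policy regret.

**Definition 3 (Learner).** An *$(R,\epsilon)$-learner* with step $\alpha$ computes $Q_k$ from $u_0,\dots,u_{k-1}$ so that, for every sequence of signals and every $K$,
$$\sum_{k<K}\langle u_k,Q^*-Q_k\rangle\le\frac{R^2}{2\alpha}+\sum_{k<K}\Big(\frac\alpha2\|u_k\|_1^2+\epsilon\|u_k\|_1\Big).\tag{3}$$
For integrability, we also require $\|Q_k\|_\infty\le c\,(1+\sum_{j<k}\|u_j\|_1)$ for some constant $c$.

Lemma 3 verifies three examples:

- **Linear Q-learning.** Update (1) qualifies if some $\bar\theta$ has $\|\bar\theta-\theta_0\|_2\le R$ and $\|Q_{\bar\theta}-Q^*\|_\infty\le\epsilon$.
- **Differentiable models.** Projected gradient descent qualifies, with the linearization error of the model included in $\epsilon$.
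- **Arbitrary finite classes.** Exponential weights over a class $\mathcal F$ bounded by $V_{\max}$ qualifies with $R=V_{\max}\sqrt{2\log|\mathcal F|}$, if some member of $\mathcal F$ is within $\epsilon$ of $Q^*$.

**Theorem 2 (Informal).** *Run an $(R,\epsilon)$-learner with $\alpha=1/20$ under paired replay with $C$-adequate starts. If the TD estimates have root-mean-square error at most $\sigma$, then*
$$\frac1K\sum_{k<K}\mathbb E\,\mathrm{Regret}(\pi_k)=O\Big(\sqrt C\,H^2\Big(\frac R{\sqrt K}+\epsilon+H\sigma\Big)\Big).$$
*If $\epsilon=\sigma=0$, then almost surely $\pi_k$ has zero regret for all large $k$.*

The formal statements and proofs of Theorems 1 and 2 are in Appendices A and B.

### 3.3 Paired Replay Using Maximal Priorities (PairM)

PairM uses exact TD errors. It takes $x_0$ to be a pair with the largest TD error and $z$ a pair with the smallest. Then $\|\delta_+\|_{\mu^+}=\|\delta_+\|_\infty$ and $\|\delta_-\|_{\mu^-}=\|\delta_-\|_\infty$, so these starts are $1$-adequate in every MDP. Theorem 2 gives the following.

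**Corollary 1.** *Suppose $\|\bar\theta-\theta_0\|_2\le R$ and $\|Q_{\bar\theta}-Q^*\|_\infty\le\epsilon$. Linear Q-learning with PairM and $\alpha=1/20$ satisfies*
$$\frac1K\sum_{k<K}\mathbb E\,\mathrm{Regret}(\pi_k)\le41H^2\Big(\frac R{\sqrt K}+\epsilon\Big).$$
*If $\epsilon=0$, then $\sum_{k\ge0}\mathbb E\,\mathrm{Regret}(\pi_k)^2\le400H^4R^2$, and $Q_k\to Q^*$ almost surely.*

The initialization is arbitrary, and the algorithm needs no knowledge of $R$, $\epsilon$ or $K$. For a stored buffer containing every pair, the corollary applies as it stands to the empirical MDP of the buffer. The rollouts are then drawn from stored transitions.

### 3.4 Paired Replay Using Sampled Starts (PairS)

Finding the extreme TD errors may require a pass over the buffer. PairS avoids this by taking $\mu^+=\mu$ and $\mu^-=d^{\pi_k}$. Suppose that every greedy policy $\pi$ the learner can produce satisfies
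$$d^{\pi^*}\le C\mu,\qquad d^\pi G^*\le C\mu.\tag{4}$$
This follows from standard concentrability, which bounds the law of $(s_t,a_t)$ by $C\mu$ for every $t$ and every nonstationary policy. Indeed, both left sides of (4) are mixtures of such laws.

By Jensen's inequality and (4),
$$\|G^*\delta_+\|_{d^\pi}^2\le\mathbb E_{d^\pi G^*}\delta_+^2\le C\|\delta_+\|_\mu^2,\qquad(\mathbb E_{d^{\pi^*}}\delta_+)^2\le C\|\delta_+\|_\mu^2,\qquad\mathbb E_{d^\pi}\delta_-\le\|\delta_-\|_{d^\pi}.$$
Hence these starts are $C$-adequate.

Now let $Q^*=\bar\theta^\top\phi$ with $\|\bar\theta\|_2\le R$. Start at $\theta_0=0$ and project (1) onto the ball of radius $R$. Averaging each target over $n$ fresh successors gives $\sigma\le R/\sqrt n$. An iteration estimates at most $H+1$ TD errors in expectation. Theorem 2 gives the following.

**Corollary 2.** *Assume (4), linear realizability of $Q^*$, samples from $\mu$, and resets to observed states. A uniformly chosen iterate of PairS has expected regret at most $\xi$ with*
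$$K=O(CH^4R^2/\xi^2),\qquad n=O(CH^6R^2/\xi^2).$$
*The expected running time is polynomial in $C,H,R,1/\xi$, the feature dimension and the number of actions. It does not depend on the number of states.*

In a deterministic environment, $n=1$ already gives $\sigma=0$. If $\mu$ is also the occupancy of a behavior policy that can be executed, an iteration uses two ordinary episodes and no resets to intermediate states.

### 3.5 Comparison between PairM and PairS

The two variants separate the roles of the criteria discussed in [1]. Pairing makes the update corrective. On-policy sampling finds the negative TD errors that cause regret. Prioritizing by the size of the TD error removes $C$ from the number of updates, at the cost of a search over the buffer.

Some such global access or coverage is unavoidable. With only a generative model, linear realizability of $Q^*$ can require exponentially many queries [23].

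## 4 Minimax Optimality of Paired Replay

A rule that reads every transition can compute $Q^*$ first. To measure the value of the oracle, we must therefore limit what a rule sees. The following model gives it all TD errors for free.

**Definition 4 (Local and Oracle Rules).** Both kinds of rule may be randomized and may use their whole history. In each iteration they replay at most $m$ pairs through (1), with exact TD errors and arbitrary nonnegative weights.

- A *local* rule knows $\mathcal X,\phi,r,\gamma,\rho_0$. In each iteration it sees the entire tables $Q_k$ and $\delta_k$. It may also observe complete greedy trajectories from $m$ adaptively chosen pairs.
- An *oracle* rule knows the whole MDP.

PairM is a local rule with $m=3$.

Consider all MDPs with discount $\gamma$ and all features $\|\phi\|_2\le1$ for which some $\|\bar\theta\|_2\le R$ has $\|Q_{\bar\theta}-Q^*\|_\infty\le\epsilon$. Start at $\theta_0=0$. Let $\mathfrak R_{\rm local}$ and $\mathfrak R_{\rm oracle}$ be the minimax values of $\frac1K\sum_{k<K}\mathbb E\,\mathrm{Regret}(\pi_k)$ over these instances, for the two kinds of rule.

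**Theorem 3.** *Let $\gamma\ge1/2$, $m\ge3$, $mK\ge H^2$ and $0\le\epsilon\le R/(4H)$. Then*
$$\frac{H^2}{70}\Big(\frac R{\sqrt{mK}}+\epsilon\Big)\le\mathfrak R_{\rm local}\le41H^2\Big(\frac R{\sqrt K}+\epsilon\Big),$$
$$\frac H3\Big(\frac R{\sqrt{mK}}+\epsilon\Big)\le\mathfrak R_{\rm oracle}\le4H\Big(\frac R{\sqrt K}+\epsilon\Big).$$

The proof is in Appendix C. For constant $m$, PairM is thus optimal in $H$, $R$, $K$ and $\epsilon$ simultaneously. Up to constants, the conditions on $K$ and $\epsilon$ say that the local rate is no worse than the bound $2H(R+\epsilon)$ that holds at initialization.

The oracle rule attaining the upper bound replays the pair where $|Q-Q^*|$ is largest. This is the opposite of the preference expressed by the factor $e^{-|Q-Q^*|}$ in [1, 5].

## 5 Conclusion and Future Work

Replay weights alone can make Q-learning find a near-optimal policy whenever $Q^*$ is nearly representable. Pointwise priorities of the existing kind do not achieve this. Pairing along the greedy trajectory does, at the best rate available to local rules.

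The results have three limitations. They need conditional-mean TD errors or estimates of them, so stochastic environments require repeated samples. They need rollouts of the current greedy policy. They assume coverage rather than produce it by exploration. We have also not tested the rule empirically. Natural next questions are the optimal sample complexity of PairS, and whether a comparable rule exists for exact minimization of the weighted loss.

## A Proof of Theorem 1

Fix $Q$, with TD error $\delta$ and greedy policy $\pi$, and write $v=Q^*-Q$. Expectations in this appendix are over one iteration.

**Assumption 1.** Given the history and the queried pair $x$, each TD estimate satisfies $\mathbb E(\tilde\delta-\delta(x))^2\le\sigma^2$. Given the history, including the estimate at $x$, the next state of the rollout has law $T(\cdot|x)$.

The estimates may be biased. With $p$ and $q$ as in the rule, define
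$$A^2=\mathbb Ep^2,\qquad B^2=\mathbb Eq^2,\qquad\mathcal E^2=A^2+\kappa B^2.$$
Positive and negative parts are 1-Lipschitz, so
$$\|\delta_+\|_{\mu^+}\le A+\sigma,\qquad\|\delta_-\|_{\mu^-}\le B+\sigma.\tag{5}$$

Lemma 1 collects standard error-propagation bounds. Lemma 2 is the key step.

**Lemma 1.** *The following hold, the first two pointwise:*

(a) $v-\gamma P^\pi v\ge\delta$;

(b) $v\le HG^*\delta_+-\delta_-$;

(c) $\mathrm{Regret}(\pi)\le H\big(\mathbb E_{d^{\pi^*}}\delta_++\mathbb E_{d^\pi}\delta_-\big)$;

(d) $\mathrm{Regret}(\pi)\le2H\|v\|_\infty$.

*Proof.* Since $Q^*=\mathcal B^*Q^*$,
$$v(x)=\delta(x)+\gamma\,\mathbb E_{s'\sim T(\cdot|x)}[V^*(s')-V_Q(s')].\tag{6}$$
Greediness of $\pi$ and $\pi^*$ gives
$$v(s,\pi(s))\le V^*(s)-V_Q(s)\le v(s,\pi^*(s)).\tag{7}$$
The left inequality in (7) proves (a).

The right inequality gives $v\le\delta+\gamma P^{\pi^*}v$. Iterating, $v\le HG^*\delta_+$. Substituting this back,
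$$v\le\delta_+-\delta_-+\gamma HP^{\pi^*}G^*\delta_+=HG^*\delta_+-\delta_-,$$
which is (b).

Since $\delta=r+\gamma P^\pi Q-Q$, we have $Q^\pi-Q=HG^\pi\delta$. Therefore
$$V^*(s)-V^\pi(s)=(V^*-V_Q)(s)+(Q-Q^\pi)(s,\pi(s))\le HG^*\delta_+(s,\pi^*(s))+HG^\pi\delta_-(s,\pi(s)).$$
Averaging over $\rho_0$ proves (c).

By (7), $V^*(s)-Q^*(s,\pi(s))\le2\|v\|_\infty$. Hence $\|V^*-V^\pi\|_\infty\le2\|v\|_\infty+\gamma\|V^*-V^\pi\|_\infty$, which gives (d). ∎

**Lemma 2 (Pairing).** *Under Assumption 1, with $v(y)$ read as $0$ when no $y$ is reached,*
$$\mathbb E\big[p\,(v(x_0)-v(y))\big]\ge\tfrac12A^2-H\sigma A.$$

*Proof.* Extend the rollout to an infinite greedy trajectory $x_0,x_1,\dots$ with estimates $\tilde\delta_0,\tilde\delta_1,\dots$. Let $\mathcal H_t$ be the $\sigma$-field generated by $(x_j,\tilde\delta_j)_{j\le t}$, and define the stopping time
$$\tau=\inf\{t\ge1:\tilde\delta_t\le-p/(2H)\}.$$

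The decisions to give up are independent of the trajectory, and the rollout survives $t$ steps with probability $\gamma^t$. Read $\gamma^\tau v(x_\tau)$ as $0$ when $\tau=\infty$. Telescoping gives
$$\mathbb E[p(v(x_0)-v(y))]=\mathbb E[p(v(x_0)-\gamma^\tau v(x_\tau))]=\sum_{t\ge0}\gamma^t\,\mathbb E\big[p\,\mathbf 1\{t<\tau\}\,(v(x_t)-\gamma v(x_{t+1}))\big].$$
The sum converges absolutely because $v$ is bounded and $p$ is integrable.

The factor $p\,\mathbf 1\{t<\tau\}$ is nonnegative and $\mathcal H_t$-measurable, and $\mathbb E[v(x_{t+1})\mid\mathcal H_t]=P^\pi v(x_t)$. By Lemma 1(a), and then by Cauchy–Schwarz, the sum is at least
$$\sum_{t\ge0}\gamma^t\,\mathbb E[p\,\mathbf 1\{t<\tau\}\,\delta(x_t)]\ \ge\ \mathbb E\Big[p\sum_{t<\tau}\gamma^t\tilde\delta_t\Big]-H\sigma A.$$

On the event $p>0$ we have $\tilde\delta_0=p$, and $\tilde\delta_t>-p/(2H)$ for $1\le t<\tau$. So
$$\sum_{t<\tau}\gamma^t\tilde\delta_t\ge p-\gamma H\cdot\frac p{2H}\ge\frac p2.$$
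The last expectation is therefore at least $A^2/2$. ∎

**Theorem 1 (Formal).** *Under Assumption 1, if the starts are $C$-adequate for $Q$, then*
$$\mathbb E\langle u,Q^*-Q\rangle\ge\tfrac14\mathcal E^2-2H\sigma\mathcal E,\tag{8}$$
$$\mathbb E\|u\|_1^2\le5\mathcal E^2,\tag{9}$$
$$\mathrm{Regret}(\pi)\le\sqrt{5C}\,H^2(\mathcal E+\sigma).\tag{10}$$

Setting $\sigma=0$ gives the informal statement.

*Proof.* **Step 1: The negative update.** Since $|q-\delta_-(z)|\le|\tilde\delta(z)-\delta(z)|$, we have $\mathbb E[q\,\delta_-(z)]\ge B^2-\sigma B$. Lemma 1(b), Cauchy–Schwarz, adequacy and (5) give
$$-\mathbb E[q\,v(z)]\ge B^2-\sigma B-HB\|G^*\delta_+\|_{\mu^-}\ge B^2-\sigma B-\sqrt C\,HB(A+\sigma).$$
Put $b=\sqrt\kappa B$, so that $\mathcal E^2=A^2+b^2$. Note that $\sqrt{\kappa C}\,H=1/2$ and $\sqrt\kappa\le1/2$. Multiplying by $\kappa$,
$$-\kappa\,\mathbb E[q\,v(z)]\ge b^2-\tfrac12Ab-\sigma b.$$

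**Step 2: Adding the paired update.** By (2), Lemma 2 and $Ab\le\mathcal E^2/2$,
$$\mathbb E\langle u,v\rangle\ge\tfrac12A^2+b^2-\tfrac14\mathcal E^2-\sigma(HA+b)\ge\tfrac14\mathcal E^2-2H\sigma\mathcal E.$$

**Step 3: Size of the signal.** We have $\|u\|_1\le2p+\kappa q$. Hence
$$(\mathbb E\|u\|_1^2)^{1/2}\le2A+\sqrt\kappa\,b\le\sqrt5\,\mathcal E.$$

**Step 4: Regret.** Lemma 1(c), adequacy, (5) and $B=2\sqrt C\,Hb$ give
$$\mathrm{Regret}(\pi)\le H\big(\sqrt C(A+\sigma)+B+\sigma\big)\le\sqrt C\,H^2(A+2b+2\sigma)\le\sqrt{5C}\,H^2(\mathcal E+\sigma).\qquad∎$$

## B Proof of Theorem 2

We first verify the examples of Section 3.2. Both calculations are standard in online learning [24].

**Lemma 3.** *The following are $(R,\epsilon)$-learners.*

(a) *Let $\Theta$ be closed and convex, with $\theta_0,\bar\theta\in\Theta$ and $\|\bar\theta-\theta_0\|_2\le R$. Suppose that for all $\theta\in\Theta$ and $x\in\mathcal X$,*
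$$\|\nabla Q_\theta(x)\|_2\le1,\qquad\big|Q_\theta(x)+\nabla Q_\theta(x)^\top(\bar\theta-\theta)-Q^*(x)\big|\le\epsilon.$$
*The learner sets $Q_k=Q_{\theta_k}$, where $\theta_{k+1}$ is the projection of $\theta_k+\alpha g_k$ onto $\Theta$ and $g_k=\sum_xu_k(x)\nabla Q_{\theta_k}(x)$.*

(b) *Let $\mathcal F$ be a finite class with $\|f\|_\infty\le V_{\max}$ for all $f\in\mathcal F$, containing some $\bar f$ with $\|\bar f-Q^*\|_\infty\le\epsilon$. Let $\lambda=\alpha/V_{\max}^2$ and $R^2=2V_{\max}^2\log|\mathcal F|$. The learner sets $Q_k$ to the average of $f\in\mathcal F$ with weights proportional to $\exp(\lambda\sum_{j<k}\langle u_j,f\rangle)$.*

For linear models, the second condition in (a) is just $\|Q_{\bar\theta}-Q^*\|_\infty\le\epsilon$, and $\Theta$ may be the whole space.

*Proof.* (a) We have $\|g_k\|_2\le\|u_k\|_1$ and $\langle u_k,Q^*-Q_k\rangle\le g_k^\top(\bar\theta-\theta_k)+\epsilon\|u_k\|_1$. Projection is nonexpansive, so
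$$2\alpha\,g_k^\top(\bar\theta-\theta_k)\le\|\theta_k-\bar\theta\|_2^2-\|\theta_{k+1}-\bar\theta\|_2^2+\alpha^2\|u_k\|_1^2.$$
Summing gives (3). The growth condition holds because $\|Q_{k+1}-Q_k\|_\infty\le\alpha\|u_k\|_1$.

(b) Let $Z_k=\sum_f\exp(\lambda\sum_{j<k}\langle u_j,f\rangle)$. Since $|\langle u_k,f\rangle|\le V_{\max}\|u_k\|_1$, Hoeffding's lemma gives
$$\log(Z_{k+1}/Z_k)\le\lambda\langle u_k,Q_k\rangle+\tfrac12\lambda^2V_{\max}^2\|u_k\|_1^2.$$
Sum over $k$, and use $Z_0=|\mathcal F|$ and $\log Z_K\ge\lambda\sum_{k<K}\langle u_k,\bar f\rangle$. Replacing $\bar f$ by $Q^*$ costs at most $\epsilon\|u_k\|_1$ per term, which gives (3). The iterates are bounded by $V_{\max}$. ∎

**Theorem 2 (Formal).** *Run an $(R,\epsilon)$-learner with $0<\alpha\le1/20$ under paired replay. Suppose that in every iteration Assumption 1 holds and the starts are $C$-adequate for $Q_k$. Then for every $K\ge1$,*
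$$\Big(\frac1K\sum_{k<K}\mathbb E\,\mathrm{Regret}(\pi_k)^2\Big)^{1/2}\le\sqrt{5C}\,H^2\Big(\frac{2R}{\sqrt{\alpha K}}+18\epsilon+17H\sigma\Big).$$
*If $\epsilon=\sigma=0$, then $\sum_{k\ge0}\mathbb E\,\mathrm{Regret}(\pi_k)^2\le20CH^4R^2/\alpha$, and almost surely $\mathrm{Regret}(\pi_k)=0$ for all large $k$. In that case PairM also satisfies $\|Q_k-Q^*\|_\infty\to0$ almost surely.*

*Proof.* Let $\mathcal E_k$ be the quantity $\mathcal E$ at iteration $k$, computed conditionally on the past. We have $\mathcal E_k^2\le2(\|\delta_k\|_\infty+\sigma)^2$. By (9), the growth condition and induction on $k$, each $\mathbb E\mathcal E_k^2$ is finite.

Take expectations in (3) and apply (8) and (9) conditionally:
$$\sum_{k<K}\mathbb E\Big[\tfrac14\mathcal E_k^2-2H\sigma\mathcal E_k\Big]\le\frac{R^2}{2\alpha}+\sum_{k<K}\mathbb E\Big[\tfrac{5\alpha}2\mathcal E_k^2+\sqrt5\,\epsilon\,\mathcal E_k\Big].$$
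Let $S^2=\frac1K\sum_{k<K}\mathbb E\mathcal E_k^2$. Since $5\alpha/2\le1/8$ and $\frac1K\sum_{k<K}\mathbb E\mathcal E_k\le S$,
$$S^2\le\frac{4R^2}{\alpha K}+(16H\sigma+18\epsilon)S.$$
It follows that $S\le2R/\sqrt{\alpha K}+16H\sigma+18\epsilon$. Combining this with (10) and Minkowski's inequality proves the first claim.

If $\epsilon=\sigma=0$, the same bound gives $\sum_{k\ge0}\mathbb E\mathcal E_k^2\le4R^2/\alpha$. With (10), this bounds the sum of squared regrets. It also shows that $\mathcal E_k\to0$ almost surely, so the regret tends to zero. There are finitely many deterministic policies, so the regret is eventually zero.

Finally, (6) and (7) give $\|Q_k-Q^*\|_\infty\le H\|\delta_k\|_\infty$. For PairM, $\|\delta_k\|_\infty\le\mathcal E_k/\sqrt\kappa\to0$. ∎

## C Proof of Theorem 3

The upper bound for local rules is Corollary 1. Both lower bounds below use one-hot features, so replaying a pair changes only its own entry of $Q$.

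### C.1 Lower Bound for Local Rules

We hide one small positive TD error that accumulates over $H$ steps among many identical ones that do not.

**Step 1: The instances.** Let $n=6mK$ and $\beta=\epsilon+R/(2\sqrt n)$. The states are the initial state $s_0$ and $b_i,c_i$ for $i=1,\dots,n$. The state $s_0$ has $n$ actions. Every other state has one action, and we identify it with its only pair. The deterministic reference MDP $M_0$ has transitions
$$(s_0,i)\xrightarrow{\ r=0\ }b_i\xrightarrow{\ r=\beta\ }c_i\xrightarrow{\ r=-\gamma^2H\beta\ }s_0.$$
For $j\ge1$, the MDP $M_j$ differs from $M_0$ only in that $b_j$ leads back to $b_j$. In $M_j$,
$$Q^*(b_j)=H\beta,\qquad Q^*(s_0,j)=\gamma H\beta,\qquad Q^*(c_i)=0\ \text{ for all }i,$$
$$Q^*(b_i)=\beta,\qquad Q^*(s_0,i)=\gamma\beta\qquad\text{for }i\ne j.$$
Indeed, these values satisfy the Bellman optimality equation, with $V^*(s_0)=\gamma H\beta$.

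**Step 2: Approximation.** Let $\bar\theta=(Q^*-\epsilon)_+$, which is within $\epsilon$ of $Q^*$. Its entries at $b_j$ and $(s_0,j)$ are at most
$$H\beta\le\frac R4+\frac{HR}{2\sqrt{6H^2}}\le\frac R2.$$
It has at most $2n$ other nonzero entries, each at most $R/(2\sqrt n)$. Hence $\|\bar\theta\|_2\le R$, and every $M_j$ with $j\ge1$ is an admissible instance.

**Step 3: Cost of a wrong action.** Suppose $\pi(s_0)=i\ne j$ in $M_j$, and let $L=\mathrm{Regret}(\pi)$. One cycle gives
$$V^\pi(s_0)=\gamma\beta-\gamma^4H\beta+\gamma^3V^\pi(s_0)=\gamma\beta-\gamma^3L.$$
Thus $L=\gamma(H-1)\beta+\gamma^3L$. Using $H-1=\gamma H$ and $\gamma\ge1/2$,
$$L=\frac{\gamma^2H^2\beta}{1+\gamma+\gamma^2}\ge\frac{H^2\beta}7.$$

**Step 4: Indistinguishability.** Fix the random bits of the rule and run it on $M_0$ for $K$ iterations. Call index $i$ *touched* if $\pi_k(s_0)=i$ for some $k<K$, or if one of $(s_0,i),b_i,c_i$ is replayed or used to start a trajectory. At most $(2m+1)K\le n/2$ indices are touched.

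Let $j$ be untouched. We show by induction over the iterations that the run on $M_j$ is identical to the run on $M_0$.

- The entries $Q_k(b_j)$ and $Q_k(c_j)$ are still zero, so $\delta_k(b_j)=\beta$ in both MDPs.
- All other TD errors agree, because all other transitions agree.
- A requested trajectory visits only its starting index and the index $\pi_k(s_0)$. It avoids $b_j$, so it is the same in both MDPs.

The rule therefore makes the same requests and the same updates. In particular, $\pi_k(s_0)\ne j$ for all $k<K$.

A uniformly random $j$ is untouched with probability at least $1/2$. So for some $j$, the expected average regret on $M_j$ is at least
$$\frac{H^2\beta}{14}\ge\frac{H^2}{70}\Big(\frac R{\sqrt{mK}}+\epsilon\Big).\qquad∎$$

### C.2 Upper Bound for Oracle Rules

Let $v_k=Q^*-Q_k$ and $e_k=\|v_k\|_\infty$. If $e_k=0$, replay nothing. Otherwise choose $x$ with $|v_k(x)|=e_k$. By (6) and (7), $|\delta_k(x)-v_k(x)|\le\gamma e_k$, so $\delta_k(x)$ and $v_k(x)$ have the same sign.

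Replay $x$ with the positive weight $v_k(x)/(\alpha\delta_k(x))$. Then $\theta_{k+1}=\theta_k+v_k(x)\phi(x)$, and
$$\|\theta_{k+1}-\bar\theta\|_2^2\le\|\theta_k-\bar\theta\|_2^2-2v_k(x)(Q_{\bar\theta}-Q_k)(x)+e_k^2\le\|\theta_k-\bar\theta\|_2^2-e_k^2+2\epsilon e_k.$$
The root mean square $S$ of $e_0,\dots,e_{K-1}$ therefore satisfies $S^2\le R^2/K+2\epsilon S$. Hence $S\le R/\sqrt K+2\epsilon$, and Lemma 1(d) gives the bound. ∎

### C.3 Lower Bound for Oracle Rules

Take $n=2mK$ states, with the initial state and every next state uniformly distributed. Each state has two actions. The first, which wins ties, has reward $-\beta$ with $\beta=\epsilon+R/\sqrt n$. The second has reward $0$.

Then $Q^*=r$. The vector $\bar\theta$ equal to $-R/\sqrt n$ on first actions and $0$ on second actions has norm $R$ and error $\epsilon$.

At most $mK=n/2$ states are ever replayed. Every $\pi_k$ therefore takes the first action in at least half the states, and its regret is at least
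$$\frac{H\beta}2\ge\frac H3\Big(\frac R{\sqrt{mK}}+\epsilon\Big).\qquad∎$$

## D Proof of Proposition 1

We have $V^*(s_g)=4$ and $V^*(s_b)=-4$, which give the values of $Q^*$ in the table. The uniform policy leaves $s_g$ with probability $1/8$ per step. The occupancy of $s_g$ is therefore
$$\frac{1/4}{1-\frac34\cdot\frac78}=\frac{24}{33},$$
which gives the listed masses.

Let $F(\theta)=\mathbb E_\mu[w\,\delta\,\phi]$. For $\theta\le0$ we have $Q_\theta\ne Q^*$, so $\delta$ is not identically zero and the normalizing constant of $w$ is positive. Hence $F$ is continuous on $(-\infty,0]$.

At $\theta=0$, every pair has $Q=0$, $\tilde\pi=1/24$, $d^{\tilde\pi}/\mu=1$, $\delta=r=\pm1$ and $\Delta=4$. The unnormalized weight of a pair thus has the form $\psi_\pm(|Q^*|)$, where the sign is that of its reward. Both functions $\psi_\pm$ are positive and nonincreasing. So $F(0)$ is a positive multiple of
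$$4\psi_+(4)-6\psi_+(2)-40\psi_-(2)+36\psi_-(4)\ \le\ -2\psi_+(2)-4\psi_-(2)\ <\ 0.$$

By continuity, $F<0$ on $[-c,0]$ for some $c>0$. For $\theta<-c$,
$$|F(\theta)|\le\|\delta\|_\infty\le1+2|\theta|\le(2+1/c)|\theta|.$$
Set $\bar\alpha=1/(2+1/c)$. Then $\theta+\alpha F(\theta)<0$ for all $\theta\le0$ and $\alpha\in(0,\bar\alpha)$, so $\theta_k<0$ for every $k\ge1$.

When $\theta<0$, the greedy policy at $s_g$ minimizes $\phi$ and moves to $s_b$. Its return is $-2$, while the optimal return is $4$. ∎
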